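# A Short Proof of the Convergence Theorem of Fast Variational Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this work, a short proof is given of the theorem of Shutin, Buchgraber, Kulkarni, and Poor on repeated variational updates of one sparsity parameter in sparse Bayesian learning (SBL). The proof rests on a single identity: each update replaces the prior variance by a weighted average of itself and a constant. The limit and the pruning condition both follow by asking whether the variances stay away from zero. No stationary point is computed, no derivative is taken, and no monotonicity of the update map is used. All initial conditions are covered, as is a signal-to-noise ratio of exactly 0 dB.**

***Index Terms*—Global convergence, pruning condition, sparse Bayesian learning, variational inference.**

## I. Introduction

Sparse Bayesian learning (SBL) [1] seeks to explain a measurement $\boldsymbol t\in\mathbb R^N$ by a few columns of a matrix $\boldsymbol\Phi=[\boldsymbol\phi_1,\ldots,\boldsymbol\phi_L]$ in the model

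$$\boldsymbol t=\boldsymbol\Phi\boldsymbol w+\boldsymbol\xi \tag{1}$$

where $\boldsymbol\xi$ is white Gaussian noise with precision $\tau$. The weights $w_l$ have independent zero-mean Gaussian priors with precisions $\alpha_l$. These sparsity parameters are learned from the data, and a column is pruned when its parameter becomes infinite.

The parameters can be learned by variational inference [2] or by fast marginal likelihood maximization (FMLM) [3], [4]. In [5] the two methods were linked by a theorem giving the limit of infinitely many variational updates of one parameter. The argument there solves for the stationary points of the update map and tests the finite one for local stability. Local stability alone, however, does not give convergence from every initial value.

The same recursion, which is also the expectation-maximization (EM) update of SBL, has since been analyzed globally. In [6, Prop. 6] this was done for orthogonal designs by locating the fixed points and treating three cases of bounded monotone sequences. In [7, Prop. 1] the fixed point is computed and the derivative of the map is bounded. In [8] the more general block-sparse update is shown to be a strictly increasing rational function whose fixed points are roots of a polynomial. Convergence rates in the denoising problem are studied in [9].

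In this paper we prove the theorem by writing the update as a weighted average. The identity we use is a rearrangement of the known gradient form of the EM step [10, Eq. (12)], [11, Eq. (18)]. The closest antecedent is [11], where that step is viewed as a multiplier times a residual, and the identity can be obtained by combining Eqs. (13) and (18) there. Our contribution is the short route from this identity to the full theorem. Everything needed is derived below.

We write $\boldsymbol e_l$ for the $l$th unit vector, $\mathrm N(\cdot|\boldsymbol a,\boldsymbol B)$ for the Gaussian density with mean $\boldsymbol a$ and covariance $\boldsymbol B$, and $\mathrm{Ga}(\cdot|a,b)$ for the gamma density with shape $a$ and rate $b$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## II. Variational Updates of a Sparsity Parameter

With noninformative hyperpriors, the variational factors are $q(\boldsymbol w)=\mathrm N(\boldsymbol w|\hat{\boldsymbol w},\hat{\boldsymbol S})$ and $q(\alpha_l)=\mathrm{Ga}(\alpha_l|\frac12,\frac1{2\hat\alpha_l})$. Their updates are [2]

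$$\hat{\boldsymbol S}=\big(\hat\tau\boldsymbol\Phi^T\boldsymbol\Phi+\mathrm{diag}(\hat{\boldsymbol\alpha})\big)^{-1},\qquad \hat{\boldsymbol w}=\hat\tau\hat{\boldsymbol S}\boldsymbol\Phi^T\boldsymbol t \tag{2}$$

$$1/\hat\alpha_l^{\mathrm{new}}=\hat w_l^2+\hat S_{ll}. \tag{3}$$

### A. Limit of the Repeated Updates

Fix an index $l$ with $\boldsymbol\phi_l\ne\boldsymbol 0$, and hold $\hat\tau$ and $\hat\alpha_k$, $k\ne l$, at positive finite values. Write $\alpha=\hat\alpha_l$ and define

$$\bar{\boldsymbol S}=\Big(\hat\tau\boldsymbol\Phi^T\boldsymbol\Phi+\sum_{k\ne l}\hat\alpha_k\boldsymbol e_k\boldsymbol e_k^T\Big)^{-1},\qquad \varsigma=\boldsymbol e_l^T\bar{\boldsymbol S}\boldsymbol e_l,\qquad \omega=\hat\tau\boldsymbol e_l^T\bar{\boldsymbol S}\boldsymbol\Phi^T\boldsymbol t. \tag{4}$$

The matrix being inverted is positive definite, so $\varsigma>0$. The numbers $\varsigma$ and $\omega^2$ are the $\varsigma_l$ and $\omega_l^2$ of [5].

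Multiplying $\hat{\boldsymbol S}^{-1}=\bar{\boldsymbol S}^{-1}+\alpha\boldsymbol e_l\boldsymbol e_l^T$ by $\boldsymbol e_l^T\bar{\boldsymbol S}$ on the left and by $\hat{\boldsymbol S}$ on the right gives $\boldsymbol e_l^T\bar{\boldsymbol S}=(1+\varsigma\alpha)\boldsymbol e_l^T\hat{\boldsymbol S}$. Hence $\hat w_l=\omega\rho$ and $\hat S_{ll}=\varsigma\rho$, where

$$\rho=\frac1{1+\varsigma\alpha}=1-\frac{\varsigma}{\alpha^{-1}+\varsigma}. \tag{5}$$

One pass through (2) and (3) therefore replaces $\alpha$ by $F(\alpha)$, with

$$\frac1{F(\alpha)}=\omega^2\rho^2+\varsigma\rho=\omega^2+\varsigma-\frac{\varsigma^2+2\varsigma\omega^2}{\alpha^{-1}+\varsigma}+\frac{\varsigma^2\omega^2}{(\alpha^{-1}+\varsigma)^2}. \tag{6}$$

The last expression, obtained by inserting (5) and expanding the square, shows that $F$ is exactly the map in [5, Eq. (10)]. We use only the unexpanded form.

*Theorem 1 ([5, Th. 1]):* Let $\varsigma>0$ and $\omega\in\mathbb R$. For every $\alpha^{[0]}\in[0,\infty)$, the sequence $\alpha^{[m+1]}=F(\alpha^{[m]})$ has the limit

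$$\alpha^{[\infty]}=\begin{cases}(\omega^2-\varsigma)^{-1},&\omega^2>\varsigma\\ \infty,&\omega^2\le\varsigma.\end{cases} \tag{7}$$

*Proof:* By (6), $F$ maps $[0,\infty)$ into $(0,\infty)$, so after one step we may assume that all iterates are positive. Put

$$\delta=\omega^2-\varsigma,\qquad v_m=\frac1{\alpha^{[m]}},\qquad \rho_m=\frac{v_m}{v_m+\varsigma}\in(0,1).$$

Since $\varsigma\rho_m=(1-\rho_m)v_m$, the update (6) reads

$$v_{m+1}=\rho_m^2\,\delta+(1+\rho_m)\,\varsigma\rho_m=\rho_m^2\,\delta+(1-\rho_m^2)\,v_m. \tag{8}$$

Thus $v_{m+1}$ lies between $v_m$ and $\delta$, and so $c=\inf_m v_m$ satisfies $c\ge\min\{v_0,\delta\}$.

If $c=0$, this forces $\delta\le0$. Then $v_m$ decreases by (8), so it tends to its infimum $0$.

If $c>0$, then by (8) each step multiplies $|v_m-\delta|$ by $1-\rho_m^2\le1-c^2/(c+\varsigma)^2<1$. Hence $v_m\to\delta$, and $\delta\ge c>0$.

The two cases are therefore exactly $\delta\le0$ and $\delta>0$, and taking reciprocals gives (7). ■

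*Corollary 1:* Let $0<\alpha^{[0]}<\infty$.

i) If $\omega^2>\varsigma$, then $q(\alpha_l)$ converges to $\mathrm{Ga}(\alpha_l|\frac12,\frac\delta2)$ and

$$|v_m-\delta|\le\Big(1-\frac{c^2}{(c+\varsigma)^2}\Big)^m|v_0-\delta|,\qquad c=\min\{v_0,\delta\}. \tag{9}$$

ii) For every $\omega$, we have $\alpha^{[m]}\le\alpha^{[0]}+m/\varsigma$.

*Proof:* For i), the $v_m$ lie between $v_0$ and their limit $\delta$, so their infimum is $\min\{v_0,\delta\}$. The bound (9) is then the estimate from the case $c>0$ above, and the rate parameter $v_m/2$ of $q(\alpha_l)$ tends to $\delta/2$. For ii), (6) gives $F(\alpha)\le1/(\varsigma\rho)=\alpha+1/\varsigma$. ■

### B. Analysis of the Argument

Identity (8) explains the pruning condition. At every signal-to-noise ratio $\omega^2/\varsigma$, the prior variance is pulled toward $\omega^2-\varsigma$, and the weight of this target fades only as the variance approaches zero. A positive target is approached geometrically. Otherwise the variance, which must stay positive, sinks to zero and the column is pruned. By Corollary 1 the sparsity parameter then grows at most linearly, which is consistent with the slow divergence reported in [5].

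The saving over the earlier global proofs can be stated concretely. The proof in [6, Sec. 4.5] finds the fixed points and the sign of the increment on either side of the positive one. It then shows, in three cases, that the orbit is bounded and monotone, and identifies the limit by continuity. The proof in [7, App. B] solves the fixed-point equation, differentiates the map, checks that the derivative lies in $(0,1)$, and cites a convergence result for fixed-point iterations. It needs a separate argument for $\omega^2\le\varsigma$.

Here the single line (8) supplies the candidate limit, the direction of motion, the absence of overshoot, and the contraction factor. No fixed-point equation is solved and no limit is taken inside the map. The boundary case $\omega^2=\varsigma$ needs no special treatment. The only facts used from analysis are that a decreasing sequence tends to its infimum and that $r^m\to0$ for $0<r<1$.

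## III. Relation to Fast Marginal Likelihood Maximization

For completeness, we also recover the companion theorem of [5]. The maximizer is due to [3], and the reduction to one scalar Gaussian observation is standard (see, e.g., [12]).

*Theorem 2 ([5, Th. 2]):* In the setting of Section II-A, the limit (7) is the unique maximizer of the marginal likelihood over $\alpha_l\in(0,\infty]$, where $\alpha_l=\infty$ stands for $w_l=0$.

*Proof:* Put $v=1/\alpha_l$. Completing the square shows that the likelihood times the priors of $w_k$, $k\ne l$, equals $\mathrm N(\boldsymbol w|\hat\tau\bar{\boldsymbol S}\boldsymbol\Phi^T\boldsymbol t,\bar{\boldsymbol S})$ up to a factor independent of $\boldsymbol w$ and $v$. The $l$th marginal of this density is $\mathrm N(w_l|\omega,\varsigma)$. Integrating against the prior of $w_l$ shows that the marginal likelihood is proportional to $\mathrm N(\omega|0,\varsigma+v)$. Since

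$$\frac{\mathrm d}{\mathrm dv}\log\mathrm N(\omega|0,\varsigma+v)=\frac{\delta-v}{2(\varsigma+v)^2}, \tag{10}$$

the unique maximum over $v\ge0$ is at $v=\max\{\delta,0\}=1/\alpha^{[\infty]}$. ■

## IV. Conclusion

In this work, the convergence theorem of fast variational SBL has been proved for all initial conditions from one averaging identity. Each update moves the prior variance a fraction $\rho^2$ of the way toward $\omega^2-\varsigma$. This fact gives the limit, the 0 dB pruning threshold, and an explicit geometric error bound for retained components. As in [5], the result concerns one sparsity parameter with all other parameters held fixed.
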